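\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HD}{{}^{H}D^{\alpha,\beta;\psi}_{a+}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{A saturation criterion for the approximate controllability of semilinear differential inclusions with $\psi$-Hilfer fractional derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

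\begin{abstract}
Kumbhakar and Pandey proved the approximate controllability of a semilinear $\psi$-Hilfer inclusion of order $\frac12<\alpha\le1$ in a reflexive Banach space, when the linear part is approximately controllable and the nonlinearity is convex valued and bounded uniformly in the state. We give a criterion which contains their theorem and requires none of these assumptions. It holds for $0<\alpha\le 1$ in any Banach space. The semigroup is compact, and the nonlinearity is measurable, lower semicontinuous, closed valued and locally $L^p$-bounded, with $p>1/\alpha$. By repeated shifting and convexification we enlarge both the range of the control operator and the nonlinearity. Suppose that the linear system with the enlarged control space is approximately controllable, and that the distance from the origin to the enlarged nonlinearity has an $L^p$ bound independent of the state. Then the original inclusion is approximately controllable, and finitely many linear conditions on the final state can be met exactly. For globally Lipschitz nonlinearities the enlargement does not change the closure of the reachable set. As an application, we control a class of superlinear time-fractional reaction-diffusion inclusions on a $d$-dimensional cube by $d+1$ scalar inputs. For $d\ge2$, no finite number of inputs controls their linear part.
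\end{abstract}

\end{frontmatter}

\section{Introduction}
The subject of this article is the following control problem.\\
\textbf{Problem:} Given $x_0,x_1\in X$ and $\epsilon>0$, find a control $u$ and a mild solution $q$ of
\begin{equation}\label{P}
\begin{cases}
\HD q(t)\in Aq(t)+F(t,q(t))+Bu(t),\quad t\in(a,b],\\
(I_{a+}^{1-\gamma;\psi}q)(a)=x_0,
\end{cases}
\end{equation}
such that $\norm{q(b)-x_1}<\epsilon$.

When this is always possible, \eqref{P} is called \emph{approximately controllable}. In \eqref{P}, $X$ and $Y$ are real Banach spaces, $A$ generates a compact $C_0$ semigroup $\{T(t)\}_{t\ge0}$ on $X$, the operator $B:Y\to X$ is linear and bounded, and $F:(a,b]\times X\multimap X$ is a multimap. The $\psi$-Hilfer derivative \cite{SO} has order $0<\alpha\le1$ and type $0\le\beta\le1$, and $\gamma=\alpha+\beta(1-\alpha)$. It includes the Caputo and Riemann--Liouville derivatives. For a closed subspace $V\subset X$ we also consider the linear system
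\begin{equation}\label{L}
\begin{cases}
\HD q(t)=Aq(t)+v(t),\quad v(t)\in V,\\
(I_{a+}^{1-\gamma;\psi}q)(a)=x_0,
\end{cases}
\end{equation}
which we call $(L_V)$. The linear part of \eqref{P} corresponds to $V=\overline{BY}$.

Kumbhakar and Pandey \cite[Theorem 5.1]{KP} solved the Problem for reflexive $X$, a Hilbert space $Y$, orders $\frac12<\alpha\le1$, and a measurable, lower semicontinuous $F$ with closed convex values. Their two main assumptions are:
\begin{itemize}
\item[(B)] $\norm{F(t,x)}\le m(t)$ for all $t$ and $x$, where $m\in L^p$ and $p>1/\alpha$;
\item[(C)] the linear part is approximately controllable.
\end{itemize}
This follows a long tradition in which the linear part does the steering and the nonlinearity is a perturbation; see Seidman \cite{Se} and Mahmudov \cite{Ma}. Later work in Banach spaces keeps this point of view. Kumbhakar, Deeksha and Pandey \cite{KDP} treat Caputo hemivariational inequalities in super-reflexive spaces under (B) and (C). Jindal, Arora and Mohan \cite{JAM} treat first order neutral integro-differential inclusions in spaces with uniformly convex dual, under a growth condition of sublinear type and controllability of the linear part. Results of this kind do not apply to a cubic reaction term. Nor do they apply to diffusion on a square with finitely many actuators, where (C) is false.

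Geometric control theory uses the nonlinearity to create directions that are missing from the range of $B$. This saturation method goes back to Jurdjevic and Kupka \cite{JK}. It was carried over to fluid equations by Agrachev and Sarychev \cite{AS} and Shirikyan \cite{Sh}, and to parabolic equations by Glatt-Holtz, Herzog and Mattingly \cite{GHM} and Nersesyan \cite{Ne}. Recent contributions include \cite{RT,BDP}. These works concern single valued equations without memory, whose solutions are locally unique and depend continuously on the data. We are not aware of a version for time-fractional inclusions.

We prove one criterion that covers both mechanisms. For a closed subspace $V\subset X$ put
\begin{equation}\label{FV}
F_V(t,x)=\overline{\rm conv}\,\bigl\{f+Av+v' : v\in V\cap D(A),\ f\in F(t,x+v),\ v'\in V\bigr\}
\end{equation}
and
\begin{equation}\label{Vplus}
V^+=\bigl\{e\in X: F_V(t,x)+\R e\subset F_V(t,x)\ \text{for all}\ (t,x)\in(a,b]\times X\bigr\}.
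\end{equation}
Let $\cV$ be the smallest closed subspace that contains $BY$ and satisfies $\cV^+=\cV$. It does not depend on $\alpha$, $\beta$ or $\psi$. We replace (B) and (C) by the following conditions:
\begin{itemize}
\item[(S1)] $\dist(0,F_\cV(t,x))\le m(t)$ for all $t$ and $x$, where $m\in L^p$ and $p>1/\alpha$;
\item[(S2)] the system $(L_\cV)$ is approximately controllable.
\end{itemize}
Since $F\subset F_\cV$ and $BY\subset\cV$, (B) implies (S1) and (C) implies (S2). Suppose that $F$ is measurable, lower semicontinuous, closed valued and locally $L^p$-bounded, in the precise sense of (F1)--(F4) in Section 3. Our results are then as follows.
\begin{itemize}
\item[(i)] Under (S1) and (S2), the inclusion \eqref{P} is approximately controllable. Moreover, finitely many continuous linear functionals of $q(b)-x_1$ can be made exactly zero (Theorem \ref{main}). This stronger property is known as finite-approximate controllability \cite{Zu,Ma2}.
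\item[(ii)] If $F$ is bounded modulo $\cV$, then (S2) is necessary and sufficient (Theorem \ref{iff}). Under (B), the theorem of \cite{KP} holds as an equivalence, without reflexivity, convexity or the restriction $\alpha>\frac12$ (Corollary \ref{cor}).
\item[(iii)] If $F$ is globally Lipschitz in the state, then replacing $F(t,q)+Bu$ by $F_\cV(t,q)$ does not change the closure of the reachable set (Theorem \ref{lip}).
\end{itemize}
In Theorem \ref{app1} we apply (i) to reaction-diffusion inclusions for which (B) fails and, in dimension at least two, (C) fails as well. In contrast with \cite{KP}, our control is not given by an explicit formula, and we do not estimate its cost.

Let us describe the procedure. A control with values in $V$ can shift the state by any smooth function with values in a finite dimensional subspace of $V\cap D(A)$. If the shift switches rapidly between finitely many values, the system feels a convex combination of the shifted right-hand sides. These are the extension and convexification principles of \cite{AS,Sh}, and they explain \eqref{FV}. Three difficulties appear in our setting.
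\begin{itemize}
\item[(1)] The equation has memory, so trajectories cannot be concatenated. We make every construction on the whole interval at once.
\item[(2)] For a lower semicontinuous $F$, a function that almost solves \eqref{P} need not be close to a solution. Therefore we do not approximate single solutions. We transform continuous families of arbitrary paths, keeping their final values and almost keeping their defects. A solution is produced only at the end, by Schauder's theorem.
\item[(3)] For Schauder's theorem, the errors must lie in a compact set that is fixed before the families are built, although the shifts have no a priori bound. Lemma \ref{Q} provides such a set.
\end{itemize}

Section 2 collects the tools and Section 3 states the hypotheses. Section 4 shows that controls with values in $\cV$ can be imitated by the original controls. The controllability theorems are proved in Section 5 and applied in Section 6.

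\section{Preliminaries}
Let $\psi\in C^1([a,b])$ with $\psi'>0$, and write $\Psi(t,s)=\psi(t)-\psi(s)$. The space $C^{1-\gamma;\psi}([a,b],X)$ consists of the functions $q\in C((a,b],X)$ for which $(\Psi(t,a))^{1-\gamma}q(t)$ extends continuously to $[a,b]$. For $E\subset X$ we write $\norm{E}=\sup_{e\in E}\norm{e}$.

\begin{definition}[\cite{SO}]
For $\nu>0$ let
\[
I^{\nu;\psi}_{a+}q(t)=\frac1{\Gamma(\nu)}\int_a^t\psi'(s)(\Psi(t,s))^{\nu-1}q(s)\,ds,
\]
and let $I^{0;\psi}_{a+}$ be the identity. The $\psi$-Hilfer derivative is
\[
\HD q=I^{\gamma-\alpha;\psi}_{a+}\Bigl(\frac1{\psi'}\frac{d}{dt}\Bigr)I^{1-\gamma;\psi}_{a+}q .
\]
When $a=0$ and $\psi(t)=t$ we write $I^\nu$ for the fractional integral.
\end{definition}

Let $M_\alpha$ be the Mainardi function. Put $P_1(\tau)=T(\tau)$ and
\[
P_\alpha(\tau)=\int_0^\infty\alpha\theta M_\alpha(\theta)T(\tau^\alpha\theta)\,d\theta\quad(0<\alpha<1).
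\]
Further, let $K_\alpha(\tau)=\tau^{\alpha-1}P_\alpha(\tau)$ and $S_{\alpha,\beta}=I^{\gamma-\alpha}K_\alpha$. We fix an exponent $p\in(1/\alpha,\infty)$ and use the solution concept of \cite{KP}.

\begin{definition}\label{mild}
Let $u\in L^p([a,b],Y)$. A mild solution of \eqref{P} is a function $q\in C^{1-\gamma;\psi}([a,b],X)$ such that, for $t\in(a,b]$,
\[
q(t)=S_{\alpha,\beta}(\Psi(t,a))x_0+\int_a^tK_\alpha(\Psi(t,s))[f(s)+Bu(s)]\psi'(s)\,ds,
\]
where $f\in L^p([a,b],X)$ and $f(s)\in F(s,q(s))$ almost everywhere. The reachable set from $x_0$ is the set of all the resulting values $q(b)$.
\end{definition}

Under Hypothesis (F4) below, every measurable selection of $F(\cdot,q(\cdot))$ belongs to $L^p$. The controls that we construct are continuous, so they also belong to the class $L^2$ used in \cite{KP}.

\begin{proposition}[\cite{ZJ,GT}]\label{facts}
Let $T(t)$ be compact for $t>0$.
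\begin{itemize}
\item[(1)] The family $P_\alpha$ is strongly continuous on $[0,\infty)$. On $(0,\infty)$ it is norm continuous and consists of compact operators.
\item[(2)] For $x\in X$, the function $\tau^{1-\gamma}S_{\alpha,\beta}(\tau)x$ extends continuously to $[0,\infty)$.
\item[(3)] For $x\in X$ and large real $\zeta$, $\int_0^\infty e^{-\zeta\tau}K_\alpha(\tau)x\,d\tau=(\zeta^\alpha-A)^{-1}x$.
\end{itemize}
\end{proposition}

These facts are usually stated for bounded semigroups. They remain valid when $\norm{T(t)}\le Me^{ct}$, because $\int_0^\infty\alpha\theta M_\alpha(\theta)e^{r\theta}d\theta=E_{\alpha,\alpha}(r)$ supplies the required majorants. Note also that $X$ is separable, since $\bigcup_nT(1/n)X$ is dense.

We use Schauder's theorem in the form that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. We also need two selection theorems. In both, $J$ is a compact interval with the Lebesgue $\sigma$-algebra and $X$ is a separable Banach space.

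\begin{theorem}[{\cite[Chapter III]{CV}}]\label{castaing}
If $H:J\multimap X$ has nonempty closed values and a measurable graph, then there are measurable functions $f_k:J\to X$ with $H(\tau)=\overline{\{f_k(\tau):k\ge1\}}$ for every $\tau$.
\end{theorem}

A subset of $L^1(J,X)$ is \emph{decomposable} if, together with $f$ and $g$, it contains $1_Ef+1_{J\setminus E}\,g$ for every measurable $E\subset J$.

\begin{theorem}[\cite{Fr,BC}]\label{frysz}
A lower semicontinuous multimap from a compact metric space into $L^1(J,X)$ with nonempty closed decomposable values has a continuous selection.
\end{theorem}

Finally, let $C\subset X$ be closed and convex. Then
\begin{equation}\label{rec}
c_n\in C,\quad R_n\to\infty,\quad c_n/R_n\to e\quad\Longrightarrow\quad C+se\subset C\ \text{ for all } s\ge0 .
\end{equation}
Indeed, for $c\in C$ the points $c+(s/R_n)(c_n-c)$ lie in $C$ for large $n$ and tend to $c+se$.

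\section{Hypotheses}
The following hypotheses are in force in Sections 3--5.
\begin{itemize}
\item[(T)] The $C_0$ semigroup generated by $A$ consists of compact operators for $t>0$.
\item[(F1)] The graph of $F$ is measurable for the product of the Lebesgue $\sigma$-algebra of $(a,b]$ and the Borel $\sigma$-algebra of $X\times X$.
\item[(F2)] The values of $F$ are nonempty and closed.
\item[(F3)] $F(t,\cdot)$ is lower semicontinuous for every $t$.
\item[(F4)] For every $\rho>0$ there is $m_\rho\in L^p([a,b],\R^+)$ such that
\[
\norm{F(t,x)}\le m_\rho(t)\quad\text{whenever}\quad(\Psi(t,a))^{1-\gamma}\norm{x}\le\rho .
\]
\end{itemize}
Conditions (S1) and (S2) of the Introduction, with the same exponent $p$, are assumed only where we say so. If $\gamma=1$, as in the Caputo case, (F4) does not restrict the rate of growth of $F$ in $x$. In general, growth of order $\norm x^\mu$ is allowed when $(1-\gamma)\mu<\alpha$, provided $p$ is taken close to $1/\alpha$.

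We first check that $\cV$ is well defined.

\begin{lemma}\label{Vexists}
For every closed subspace $V$, the set $V^+$ is a closed subspace containing $V$. If $V\subset W$, then $V^+\subset W^+$. There is a smallest closed subspace $\cV\supset BY$ with $\cV^+=\cV$.
\end{lemma}
\begin{proof}
The first assertion holds because $F_V(t,x)$ is closed and invariant under translation by $V$. Let $V\subset W$ and $e\in V^+$. Then $F_W(t,x)\supset F_V(t,x)$ contains a line with direction $e$, so $e\in W^+$ by \eqref{rec}. Let $\cV$ be the intersection of all closed subspaces $W\supset BY$ with $W^+=W$; the space $X$ is one of them. For each such $W$ we have $\cV^+\subset W^+=W$. Hence $\cV^+=\cV$.
\end{proof}

\begin{remark}\label{test}
One does not have to compute $\cV$. If (S1) and (S2) hold with a closed subspace $V\subset\cV$ in place of $\cV$, then they hold for $\cV$. By \eqref{rec}, a vector $e$ belongs to $\cV$ if, for every $(t,x)$ and each choice of sign, there are $v_n\in\cV\cap D(A)$, $f_n\in F(t,x+v_n)$ and $R_n\to\infty$ with
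\[
(f_n+Av_n)/R_n\to\pm e .
\]
\end{remark}

\section{Saturation}
Fix $x_0\in X$. We change the time variable to $\tau=\Psi(t,a)$ and write
\[
\tau_1=\Psi(b,a),\qquad J=[0,\tau_1],\qquad \cC=C(J,X),\qquad L^p=L^p(J,X).
\]
This change of variable is bi-Lipschitz, so it preserves measurability and the $L^p$ classes. For $\tau=\Psi(t,a)>0$ and $x\in X$ put
\[
G(\tau,x)=F(t,S_{\alpha,\beta}(\tau)x_0+x),\qquad G_V(\tau,x)=F_V(t,S_{\alpha,\beta}(\tau)x_0+x).
\]
Then $G$ satisfies (F1)--(F3), and $G_V$ is obtained from $G$ by formula \eqref{FV}. By (F4) and Proposition \ref{facts}(2), for each $\rho>0$ there is $k_\rho\in L^p(J,\R^+)$ with
\begin{equation}\label{loc}
\norm{G(\tau,x)}\le k_\rho(\tau)\quad\text{for}\ \norm x\le\rho .
\end{equation}
For $f\in L^p$ and $z\in\cC$ define
\[
(\Lambda f)(\tau)=\int_0^\tau K_\alpha(\tau-s)f(s)\,ds,\qquad S_G(z)=\{f\in L^p: f(\tau)\in G(\tau,z(\tau))\ \text{a.e.}\}.
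\]
The mild solutions of \eqref{P} are the functions $q(t)=S_{\alpha,\beta}(\tau)x_0+z(\tau)$, where
\begin{equation}\label{red}
z=\Lambda(f+Bu),\qquad f\in S_G(z),
\end{equation}
and the control is written in the new time variable. For $\lambda\ge0$ we use on $L^p$, and on scalar functions, the equivalent norm
\[
\norm f_{p,\lambda}=\Bigl(\int_Je^{-p\lambda\tau}\norm{f(\tau)}^pd\tau\Bigr)^{1/p},\qquad \norm f_p=\norm f_{p,0}.
\]

\begin{lemma}\label{Lam}
The operator $\Lambda:L^p\to\cC$ is compact. For $v\in D(A)$ and $\varphi\in C_c^\infty((0,\tau_1))$,
\begin{equation}\label{shift}
\varphi v=\Lambda\bigl((D^\alpha\varphi)v-\varphi Av\bigr),\qquad\text{where}\ D^\alpha\varphi=I^{1-\alpha}\varphi'.
\end{equation}
\end{lemma}
\begin{proof}
Let $p'$ be the conjugate exponent, so that $(1-\alpha)p'<1$. By Proposition \ref{facts}(1), $K_\alpha$ is the limit in $L^{p'}(J,\mathcal L(X))$ of step functions whose values are compact operators. By H\"older's inequality, the corresponding convolution operators converge to $\Lambda$ in operator norm. For a kernel $1_{[r,s]}C$ with $C$ compact, the convolution is
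\[
f\mapsto C\int_{(\tau-s)_+}^{(\tau-r)_+}f(\sigma)\,d\sigma ,
\]
which is compact from $L^p$ to $\cC$ by the Arzel\`a--Ascoli theorem. Hence $\Lambda$ is compact.

Extend $\varphi$ by zero to $(0,\infty)$. By Proposition \ref{facts}(3), the right-hand side of \eqref{shift} has Laplace transform $(\zeta^\alpha-A)^{-1}(\zeta^\alpha v-Av)\widehat\varphi(\zeta)=\widehat\varphi(\zeta)v$. This proves \eqref{shift}.
\end{proof}

The next lemma gives the set in which all errors will lie.

\begin{lemma}\label{Q}
There is a compact convex set $Q=-Q\subset\cC$ with the following properties for every $\delta>0$.
\begin{itemize}
\item[(1)] If $e_n\to0$ weakly in $L^p$, then $\Lambda e_n\in\delta Q$ for all large $n$.
\item[(2)] There is $\eta>0$ such that $\Lambda e\in\delta Q$ whenever $\norm e_p<\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Q_k=\{\Lambda e:\norm e_p\le k,\ \norm{\Lambda e}_\cC\le1/k\}$. Each $Q_k$ is totally bounded and lies in the ball of radius $1/k$. Hence $\bigcup_{k\ge1}Q_k$ is totally bounded, and its closed convex hull $Q$ is compact and symmetric. If $e_n\to0$ weakly, then $\norm{e_n/\delta}_p\le k$ for some $k$ and all $n$, and $\Lambda e_n\to0$ in $\cC$ by compactness. Thus $\Lambda e_n/\delta\in Q_k$ for large $n$. This proves (1), and (2) follows by applying (1) to sequences that tend to zero in norm.
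\end{proof}

In the rest of this section $D$ denotes a nonempty compact metric space.

\begin{lemma}\label{sel}
The set $S_G(z)$ is nonempty for every $z\in\cC$. Let $z:D\to\cC$ be continuous, $y_0\in D$ and $f_0\in S_G(z(y_0))$. Then there is a continuous $\sigma:D\to L^p$ with $\sigma(y_0)=f_0$ and $\sigma(y)\in S_G(z(y))$ for all $y$.
\end{lemma}
\begin{proof}
For $z\in\cC$, the multimap $\tau\mapsto G(\tau,z(\tau))$ has a measurable graph. By Theorem \ref{castaing} and \eqref{loc}, $S_G(z)$ is nonempty. It is decomposable and closed in $L^1(J,X)$.

Let $z_n\to z$ in $\cC$ and $f\in S_G(z)$. Theorem \ref{castaing} gives $f_n\in S_G(z_n)$ with
\[
\norm{f_n(\tau)-f(\tau)}\le\dist\bigl(f(\tau),G(\tau,z_n(\tau))\bigr)+1/n .
\]
The right-hand side tends to zero almost everywhere by (F3). By \eqref{loc}, $f_n\to f$ in $L^1$. So $S_G$ is lower semicontinuous.

The multimap $y\mapsto S_G(z(y))$ remains lower semicontinuous when its value at $y_0$ is replaced by $\{f_0\}$. Theorem \ref{frysz} gives a selection that is continuous in $L^1$. All its values are dominated by one function $k_\rho$, so it is continuous in $L^p$.
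\end{proof}

For a vector space $W$, let $\cE(W)$ be the set of finite sums $\sum_j\varphi_jw_j$ with $\varphi_j\in C_c((0,\tau_1))$ and $w_j\in W$.

\begin{definition}
A \emph{pair} is a continuous map $(z,h):D\to\cC\times L^p$. Its \emph{defect} is $z-\Lambda h$. Two pairs $(z,h)$ and $(\tilde z,\tilde h)$ are \emph{$\delta$-close} if, for every $y\in D$,
\[
\tilde z(y)(\tau_1)=z(y)(\tau_1)\quad\text{and}\quad[\tilde z(y)-\Lambda\tilde h(y)]-[z(y)-\Lambda h(y)]\in\delta Q .
\]
Let $V\subset X$ be a closed subspace. A \emph{$V$-family} is a pair $(z,f+v)$, where $f:D\to L^p$ and $v:D\to L^p(J,V)$ are continuous and $f(y)\in S_G(z(y))$ for all $y$. A \emph{control family} is a $\overline{BY}$-family in which $v(y)=Bu(y)$ with $u(y)\in\cE(Y)$ for all $y$.
\end{definition}

Since $Q$ is convex, a $\delta$-close change followed by a $\delta'$-close change is a $(\delta+\delta')$-close change. A zero of the defect of a control family is a solution of \eqref{red}. The main construction is the following.

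\begin{lemma}\label{key}
Let $V\subset X$ be a closed subspace, $\lambda\ge0$ and $\eta,\delta>0$. Let $(z,g)$ be a pair such that
\begin{equation}\label{near}
\norm{\dist\bigl(g(y)(\cdot),G_V(\cdot,z(y)(\cdot))\bigr)}_{p,\lambda}<\eta\quad\text{for all}\ y\in D .
\end{equation}
Then there are a continuous $h:D\to L^p$ with $\norm{h(y)-g(y)}_{p,\lambda}<\eta$ for all $y$, and a $V$-family that is $\delta$-close to $(z,h)$.
\end{lemma}
\begin{proof}
\textbf{STEP-I:} We construct $h$ as a finite mixture. The space $V\cap D(A)$ is separable in the graph norm, because $X\times X$ is separable. Let $(c_j)$ be dense in it for this norm, and let $(c_l')$ be dense in $V$.

Fix $y_0\in D$ and write $z_0=z(y_0)$. By Theorem \ref{castaing} there are $f_{jk}\in S_G(z_0+c_j)$ such that $\{f_{jk}(\tau)\}_k$ is dense in $G(\tau,z_0(\tau)+c_j)$. Let $(g_n)$ enumerate the functions obtained by adding some $c_l'$ to a rational convex combination of the functions $f_{jk}+Ac_j$. If $v\in V\cap D(A)$ and $f\in G(\tau,z_0(\tau)+v)$, then (F3) shows that $f+Av$ is in the closure of $\{f_{jk}(\tau)+Ac_j\}_{j,k}$. Therefore
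\[
G_V(\tau,z_0(\tau))=\overline{\{g_n(\tau):n\ge1\}} .
\]
In particular, the distance in \eqref{near} is measurable. It is the decreasing limit of the $L^p$ functions $r_n(\tau)=\min_{k\le n}\norm{g(y_0)(\tau)-g_k(\tau)}$. By dominated convergence, $\norm{r_n}_{p,\lambda}<\eta$ for some $n$.

Split $J$ into measurable sets $E_1,\dots,E_n$ such that the minimum is attained by $g_k$ on $E_k$. The function $\sum_k1_{E_k}g_k$ is at distance less than $\eta$ from $g(y_0)$. It is a finite sum
\[
\sum_i\theta_i\,(f_i+Av_i)+v_0,
\]
where the $\theta_i\ge0$ are measurable with sum $1$, $v_i\in V\cap D(A)$, $f_i\in S_G(z_0+v_i)$ and $v_0\in L^p(J,V)$. Using Lemma \ref{sel}, replace each $f_i$ by a continuous selection $\sigma_i(y)\in S_G(z(y)+v_i)$ with $\sigma_i(y_0)=f_i$. The resulting function of $y$ is at distance less than $\eta$ from $g(y)$ on a neighbourhood of $y_0$.

Cover $D$ by finitely many such neighbourhoods and combine these functions by a subordinate partition of unity. After relabelling we obtain
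\begin{equation}\label{mix}
h(y)=\sum_{i=1}^N\theta_i(y)\bigl(\sigma_i(y)+Av_i\bigr)+v_0(y),\qquad\norm{h(y)-g(y)}_{p,\lambda}<\eta .
\end{equation}
Here $v_1,\dots,v_N\in V\cap D(A)$ are fixed vectors. The maps $\theta_i:D\to L^\infty(J)$, $\sigma_i:D\to L^p$ and $v_0:D\to L^p(J,V)$ are continuous. Moreover $\theta_i(y)\ge0$, $\sum_i\theta_i(y)=1$ and $\sigma_i(y)\in S_G(z(y)+v_i)$.

\textbf{STEP-II:} We replace the weights by rapid switching, as in Gamkrelidze's approximation lemma \cite{Ga}. Divide $J$ into $n$ equal intervals $J_1,\dots,J_n$. Divide each $J_k$ into consecutive intervals $J_{k1}(y),\dots,J_{kN}(y)$, where $J_{ki}(y)$ has length $\int_{J_k}\theta_i(y)\,d\tau$. Their endpoints depend continuously on $y$. Let $\chi_i^n(y)$ be the indicator function of $\bigcup_kJ_{ki}(y)$. Then
\begin{equation}\label{prim}
\Bigl|\int_0^\tau\bigl(\chi_i^n(y)-\theta_i(y)\bigr)ds\Bigr|\le\frac{\tau_1}n\quad\text{for all}\ \tau\in J,\ y\in D .
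\end{equation}
Put
\[
e_n(y)=\sum_{i=1}^N\bigl(\chi_i^n(y)-\theta_i(y)\bigr)\bigl(\sigma_i(y)+Av_i\bigr).
\]
We claim that, for some $n$,
\begin{equation}\label{en}
\Lambda e_n(y)\in\tfrac\delta2Q\quad\text{for all}\ y\in D .
\end{equation}
Otherwise \eqref{en} fails at a point $y_n$ for each $n$, and $y_n\to\bar y$ along a subsequence. The functions $\chi_i^n(y_n)-\theta_i(y_n)$ are bounded by $1$, so by \eqref{prim} they tend to zero weakly$^*$ in $L^\infty(J)$. Their products with a fixed element of $L^p$ then tend to zero weakly in $L^p$. This is clear for simple functions and follows in general by density. Since $\sigma_i(y_n)\to\sigma_i(\bar y)$ in norm, we get $e_n(y_n)\to0$ weakly along the subsequence. This contradicts Lemma \ref{Q}(1).

We fix $n$ satisfying \eqref{en} and write $\chi_i=\chi_i^n$.

\textbf{STEP-III:} We smooth the switching. For small $\kappa>0$, let $Z(y)$ be the set of points of $J$ within distance $3\kappa$ of an endpoint of some $J_{ki}(y)$. Its measure is at most $6\kappa(nN+1)$. Let $j_\kappa\ge0$ be a smooth mollifier supported in $[-\kappa,\kappa]$, and put
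\[
\varphi_i(y)=j_\kappa*\bigl(1_{[2\kappa,\tau_1-2\kappa]}\chi_i(y)\bigr),\qquad w(y)=\sum_{i=1}^N\varphi_i(y)v_i,\qquad\tilde z(y)=z(y)+w(y).
\]
The functions $\varphi_i(y)$ belong to $C_c^\infty((0,\tau_1))$ and depend continuously on $y$ in $C^1(J)$. They are nonnegative, their sum is at most $1$, and $\varphi_i(y)=\chi_i(y)$ outside $Z(y)$. In particular $\tilde z(y)(\tau_1)=z(y)(\tau_1)$.

Take a continuous selection $\sigma(y)\in S_G(\tilde z(y))$ from Lemma \ref{sel}, and define
\begin{align*}
f(y)&=1_{Z(y)}\sigma(y)+1_{J\setminus Z(y)}\sum_{i=1}^N\chi_i(y)\sigma_i(y),\\
v(y)&=v_0(y)+\sum_{i=1}^N(D^\alpha\varphi_i(y))v_i .
\end{align*}
At a time outside $Z(y)$, exactly one $\chi_i(y)$ equals $1$, and $w(y)=v_i$ for that index. Hence $f(y)\in S_G(\tilde z(y))$. The indicator functions above are continuous in $y$ for convergence in measure, so $f:D\to L^p$ is continuous. The map $v:D\to L^p(J,V)$ is continuous too. Thus $(\tilde z,f+v)$ is a $V$-family.

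\textbf{STEP-IV:} We compare the defects, omitting the argument $y$. By \eqref{shift}, $w=\Lambda(v-v_0-Aw)$. Together with \eqref{mix} this gives
\[
\tilde z-\Lambda(f+v)=z-\Lambda(f+Aw+v_0)=(z-\Lambda h)-\Lambda e_n-\Lambda e',
\]
where
\[
e'=f+Aw-\sum_{i=1}^N\chi_i(\sigma_i+Av_i).
\]
The function $e'$ vanishes outside $Z(y)$. On $Z(y)$ its norm is at most $2k_\rho+2\max_i\norm{Av_i}$, where $\rho=1+\max_D\norm{z(y)}_\cC+\max_i\norm{v_i}$. This bound does not depend on $y$ or $\kappa$. Hence $\norm{e'(y)}_p\to0$ uniformly on $D$ as $\kappa\to0$. By Lemma \ref{Q}(2), $\Lambda e'(y)\in\frac\delta2Q$ for all $y$ when $\kappa$ is small. In view of \eqref{en}, the proof is complete.
\end{proof}

\begin{proposition}\label{real}
For every $\cV$-family and every $\delta>0$ there is a $\delta$-close control family.
\end{proposition}
\begin{proof}
Call a closed subspace $V$ \emph{realizable} if the assertion holds for all $V$-families, over all compact metric spaces $D$.

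Let $W\subset X$ be a linear subspace, not necessarily closed, and let $(z,f+v)$ be a $\overline W$-family. Since $\cE(W)$ is dense in $L^p(J,\overline W)$ and $D$ is compact, $v$ can be approximated uniformly on $D$ by maps $\tilde v(y)=\sum_j\pi_j(y)w_j$. Here $(\pi_j)$ is a finite partition of unity and $w_j\in\cE(W)$. By Lemma \ref{Q}(2), the pair $(z,f+\tilde v)$ can be made $\delta$-close to $(z,f+v)$ for any $\delta>0$.

Taking $W=BY$, we see that $\overline{BY}$ is realizable. Next let $W$ be the union of a chain of realizable subspaces. The functions $w_j$ involve finitely many vectors, so they take values in one member of the chain. Hence $\overline W$ is realizable. By Zorn's lemma there is a maximal realizable subspace $V\supset BY$.

Let $(z,g)$ be a $V^+$-family. Since $G\subset G_V$ and $G_V+V^+=G_V$, we have $g(y)(\tau)\in G_V(\tau,z(y)(\tau))$ almost everywhere. So \eqref{near} holds with $\lambda=0$ and every $\eta>0$. Apply Lemma \ref{key} with $\eta$ so small that, by Lemma \ref{Q}(2), $(z,h)$ is $\delta$-close to $(z,g)$. We obtain a $V$-family that is $2\delta$-close to $(z,g)$, and then a control family that is $3\delta$-close to $(z,g)$.

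Thus $V^+$ is realizable, and $V^+=V$ by maximality. Lemma \ref{Vexists} gives $\cV\subset V$, so every $\cV$-family is a $V$-family.
\end{proof}

\section{Approximate Controllability}
We keep the notation of Section 4 and put $\Lambda_1f=(\Lambda f)(\tau_1)$. The system $(L_V)$ is approximately controllable exactly when $\Lambda_1L^p(J,V)$ is dense in $X$. By the Hahn--Banach theorem and the continuity of $K_\alpha$, this fails exactly when there is a nonzero $\ell\in X^*$ with
\begin{equation}\label{dual}
\ell(K_\alpha(\tau)v)=0\quad\text{for all}\ v\in V,\ 0<\tau\le\tau_1 .
\end{equation}
In particular, (C) is the approximate controllability of $(L_{\overline{BY}})$, and it does not depend on the choice of $p>1/\alpha$.

The following proposition contains the fixed point argument.

\begin{proposition}\label{fix}
Let $\lambda\ge0$, $\eta,\delta>0$ and
\begin{equation}\label{Sigma}
\Sigma=\overline{\{\Lambda e:\norm e_{p,\lambda}\le\eta\}}+\delta Q\subset\cC .
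\end{equation}
Let $g:\Sigma\to L^p$ be continuous and put $z(y)=y+\Lambda g(y)$. Suppose that \eqref{near} holds with $D=\Sigma$ and $V=\cV$. Then there are $\bar y\in\Sigma$, a control in $\cE(Y)$ and a corresponding solution $\bar z$ of \eqref{red} such that
\[
\bar z(\tau_1)=\bar y(\tau_1)+\Lambda_1g(\bar y).
\]
\end{proposition}
\begin{proof}
The set $\Sigma$ is compact and convex. Apply Lemma \ref{key} and then Proposition \ref{real}, each with $\delta/2$. We obtain $h$ with $\norm{h(y)-g(y)}_{p,\lambda}<\eta$, and a control family $(\tilde z,f+Bu)$ that is $\delta$-close to $(z,h)$. The map
\[
\Phi(y)=y-\bigl[\tilde z(y)-\Lambda(f(y)+Bu(y))\bigr]
\]
is continuous, and
\[
\Phi(y)\in y-[z(y)-\Lambda h(y)]+\delta Q=\Lambda(h(y)-g(y))+\delta Q\subset\Sigma .
\]
By Schauder's theorem, $\Phi$ has a fixed point $\bar y$. There the defect of the control family vanishes, so $\bar z=\tilde z(\bar y)$ solves \eqref{red} with the control $u(\bar y)$. Finally, $\bar z(\tau_1)=z(\bar y)(\tau_1)$, because close pairs have the same final values.
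\end{proof}

\begin{theorem}\label{main}
Let $0<\alpha\le1$, and assume (T), (F1)--(F4), (S1) and (S2). Let $x_0,x_1\in X$, let $\epsilon>0$, and let $\Pi:X\to\R^n$ be linear and bounded. Then there are a control $u$ and a mild solution $q$ of \eqref{P} such that
\[
\norm{q(b)-x_1}<\epsilon\qquad\text{and}\qquad\Pi q(b)=\Pi x_1 .
\]
The control is continuous, has compact support in $(a,b)$, and takes values in a finite dimensional subspace of $Y$.
\end{theorem}
\begin{proof}
Put $z_1=x_1-S_{\alpha,\beta}(\tau_1)x_0$, and regard the function $m$ of (S1) as a function of $\tau$. Let $\Sigma$ be the set \eqref{Sigma} with $\lambda=0$, $\delta=1$ and $\eta=\norm m_p+1$.

\textbf{STEP-I:} We steer $(L_\cV)$ in a way that depends continuously on $y\in\Sigma$. Let $\epsilon'>0$ and $y_0\in\Sigma$. By (S2) there is $v\in L^p(J,\cV)$ such that $\norm{y(\tau_1)+\Lambda_1v-z_1}<\epsilon'$ for $y=y_0$, and hence for $y$ near $y_0$. A finite partition of unity gives a continuous $g_0:\Sigma\to L^p(J,\cV)$ for which
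\[
r(y)=y(\tau_1)+\Lambda_1g_0(y)-z_1
\]
satisfies $\norm{r(y)}<\epsilon'$ on $\Sigma$.

\textbf{STEP-II:} We impose the exact constraints. The space $\Pi\Lambda_1L^p(J,\cV)$ is dense in the finite dimensional space $\Pi X$, so the two coincide. Choose a linear map $E:\Pi X\to L^p(J,\cV)$, independent of $\epsilon'$, such that $\Pi\Lambda_1E$ is the identity. Put $g(y)=g_0(y)-E\Pi r(y)$. Then
\begin{equation}\label{end}
y(\tau_1)+\Lambda_1g(y)-z_1=(I-\Lambda_1E\Pi)r(y).
\end{equation}
This vector lies in $\ker\Pi$. We take $\epsilon'$ so small that its norm is less than $\epsilon$ for all $y\in\Sigma$.

\textbf{STEP-III:} We return to the inclusion. Let $z(y)=y+\Lambda g(y)$. Since $g(y)$ takes values in $\cV$ and $G_\cV+\cV=G_\cV$, (S1) gives
\[
\dist\bigl(g(y)(\tau),G_\cV(\tau,z(y)(\tau))\bigr)=\dist\bigl(0,G_\cV(\tau,z(y)(\tau))\bigr)\le m(\tau).
\]
So Proposition \ref{fix} applies. It yields a control in $\cE(Y)$ and a mild solution $q$ for which $q(b)-x_1=\bar z(\tau_1)-z_1$ is the vector \eqref{end} at $y=\bar y$.
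\end{proof}

When the nonlinearity is bounded modulo the saturated directions, the criterion is also necessary.

\begin{theorem}\label{iff}
Assume (T) and (F1)--(F4). Let $V$ be a closed subspace with $BY\subset V\subset\cV$. Suppose there is $m\in L^p([a,b],\R^+)$ such that $\dist(f,V)\le m(t)$ for all $t$, $x$ and $f\in F(t,x)$. Then \eqref{P} is approximately controllable if and only if $(L_V)$ is. In that case the conclusion of Theorem \ref{main} holds.
\end{theorem}
\begin{proof}
Condition (S1) holds because $F+V\subset F_\cV$. If $(L_V)$ is approximately controllable, then so is $(L_\cV)$, and Theorem \ref{main} applies. Otherwise take $\ell\neq0$ satisfying \eqref{dual}. With $m$ written as a function of $\tau$, every solution of \eqref{red} satisfies
\[
\abs{\ell(z(\tau_1))}\le\norm\ell\int_J\norm{K_\alpha(\tau_1-\tau)}m(\tau)\,d\tau<\infty .
\]
This bound does not depend on the control, so the reachable set is not dense.
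\end{proof}

The choice $V=\overline{BY}$ gives the following statement, which contains \cite[Theorem 5.1]{KP}.

\begin{corollary}\label{cor}
Let $X$ and $Y$ be Banach spaces and $0<\alpha\le1$. Under (T), (F1)--(F3) and (B), the inclusion \eqref{P} is approximately controllable if and only if (C) holds.
\end{corollary}

The next result uses neither (S1) nor (S2).

\begin{theorem}\label{lip}
Assume (T) and (F1)--(F4). Suppose that $F(t,\cdot)$ is Lipschitz on $X$ for the Hausdorff distance, with a constant $L>0$ independent of $t$. Then, for every $x_0$, the reachable sets of \eqref{P} and of
\begin{equation}\label{sat}
\HD q(t)\in Aq(t)+F_\cV(t,q(t)),\qquad(I_{a+}^{1-\gamma;\psi}q)(a)=x_0,
\end{equation}
have the same closure. Solutions of \eqref{sat} are understood as in Definition \ref{mild}, with selections in $L^p$.
\end{theorem}
\begin{proof}
Every solution of \eqref{P} solves \eqref{sat}. Conversely, let $z^*=\Lambda g^*$, where $g^*\in L^p$ and $g^*(\tau)\in G_\cV(\tau,z^*(\tau))$ almost everywhere. The operations in \eqref{FV} preserve the Lipschitz constant. Hence, for $y\in\cC$,
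\begin{equation}\label{lipd}
\dist\bigl(g^*(\tau),G_\cV(\tau,z^*(\tau)+y(\tau))\bigr)\le L\norm{y(\tau)} .
\end{equation}
Since $\norm{K_\alpha(\tau)}\le C\tau^{\alpha-1}$ on $J$, Young's inequality gives
\[
\norm{\Lambda e}_{p,\lambda}\le C\,\Gamma(\alpha)\lambda^{-\alpha}\norm e_{p,\lambda}.
\]
Fix $\lambda$ with $LC\,\Gamma(\alpha)\lambda^{-\alpha}\le\frac12$. Given $\eta>0$, choose $\delta\in(0,\eta)$ with $L\delta\max_{y\in Q}\norm y_{p,\lambda}<\eta/2$. Then $L\norm y_{p,\lambda}<\eta$ on the set $\Sigma$ of \eqref{Sigma}.

By \eqref{lipd}, Proposition \ref{fix} applies to the constant map $g(y)=g^*$. It gives a solution of \eqref{red} with $\bar z(\tau_1)=z^*(\tau_1)+\bar y(\tau_1)$ for some $\bar y\in\Sigma$. Since $\sup_{y\in\Sigma}\norm y_\cC\to0$ as $\eta\to0$, the result follows.
\end{proof}

\begin{remark}
Condition (S1) cannot be deleted from Theorem \ref{main}. Let $X=\R^2$, $A(x',x'')=(0,x')$, $Bu=(u,0)$ and $F(t,x)=\{-Ax\}$. The vectors
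\[
K_\alpha(\tau)(1,0)=\bigl(\tau^{\alpha-1}/\Gamma(\alpha),\ \tau^{2\alpha-1}/\Gamma(2\alpha)\bigr)
\]
span $X$, so (C) and (S2) hold. However, \eqref{P} reduces to $\HD q=Bu$, and the control does not affect the second coordinate.
\end{remark}

\section{Approximate Controllability Applications}
Let $\Omega=(0,\pi)^d$ with $d\ge1$. Let $X$ be $L^2(\Omega)$ or $C_0(\Omega)$, and let $A$ be the Dirichlet Laplacian on $X$. It generates a compact, bounded analytic $C_0$ semigroup. The $L^2$-normalized eigenfunctions
\[
e_k(\xi)=(2/\pi)^{d/2}\prod_{j=1}^d\sin(k_j\xi_j),\qquad k\in\{1,2,\dots\}^d,
\]
span a dense subspace of $X$. Functions defined on a subset of $\Omega$ are extended by zero.

We need the following linear fact. For the $L^2$ case see Fujishiro and Yamamoto \cite{FY}; we give a proof that covers both spaces.

\begin{lemma}\label{uc}
Let $\omega\subset\Omega$ be nonempty and open. If a closed subspace $V\subset X$ contains $C_c^\infty(\omega)$, then $(L_V)$ is approximately controllable.
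\end{lemma}
\begin{proof}
Let $\ell$ satisfy \eqref{dual} and let $v\in C_c^\infty(\omega)$. Since the semigroup is bounded and analytic, $K_\alpha$ is analytic on $(0,\infty)$. Hence $\ell(K_\alpha(\tau)v)=0$ for all $\tau>0$. By Proposition \ref{facts}(3), $\ell((\zeta-A)^{-1}v)=0$ for large $\zeta$. Uniqueness of the Laplace transform gives
\[
0=\ell(T(1)v)=\int_\Omega v(\xi)\sum_ke^{-\abs k^2}\ell(e_k)e_k(\xi)\,d\xi .
\]
The sum is real analytic and vanishes on $\omega$, so it vanishes on $\Omega$. Therefore $\ell(e_k)=0$ for all $k$, and $\ell=0$.
\end{proof}

Our first application is the reaction-diffusion inclusion
\begin{equation}\label{RD}
\begin{cases}
\displaystyle\HD q\in\Delta q+c(\xi)g(q)+W(t,q)+\phi(\xi)\Bigl(u_0(t)+\sum_{j=1}^du_j(t)\xi_j\Bigr),\\
q=0\ \text{on}\ \partial\Omega,\qquad(I_{a+}^{1-\gamma;\psi}q)(a)=x_0,
\end{cases}
\end{equation}
in the nonreflexive space $X=C_0(\Omega)$, with $Y=\R^{d+1}$. We make the following assumptions.
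\begin{itemize}
\item[(a1)] The function $g:\R\to\R$ is continuous, $g(0)=0$, and $g(s)=\abs s^{\mu-1}s+o(\abs s^\mu)$ as $\abs s\to\infty$. Here $\mu>1$ is real and $(1-\gamma)\mu<\alpha$.
\item[(a2)] The function $c$ belongs to $C^\infty(\overline\Omega)$, and $\omega=\{\xi\in\Omega:c(\xi)\ne0\}$ is nonempty.
\item[(a3)] $\phi=e^{-1/h}$, where $h\in C^\infty(\R^d)$ is nonnegative, vanishes outside $\Omega$ and is positive on $\omega$. We set $\phi=0$ where $h=0$.
\item[(a4)] The multimap $W:(a,b]\times X\multimap X$ satisfies (F1)--(F3) and (B).
\end{itemize}

\begin{theorem}\label{app1}
Under (a1)--(a4), the conclusion of Theorem \ref{main} holds for \eqref{RD}. If $d\ge2$, the linear part of \eqref{RD} is not approximately controllable, and this remains so for every control operator of finite rank.
\end{theorem}
\begin{proof}
The multimap $F(t,x)=c\,g(x)+W(t,x)$ satisfies (F1)--(F3). Decreasing $p>1/\alpha$ if necessary, we may assume that $(1-\gamma)\mu p<1$. Then (F4) follows from $\abs{g(s)}\le C(1+\abs s^\mu)$.

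\textbf{STEP-I:} We show that
\begin{equation}\label{pow}
v\in\cV\cap D(A)\quad\Longrightarrow\quad c\abs v^{\mu-1}v\in\cV .
\end{equation}
Fix $(t,x)$ and choose $f_R\in F(t,x\pm Rv)$. As $R\to\infty$, $R^{-\mu}g(Rs)\to\abs s^{\mu-1}s$ uniformly on bounded sets. Since $\mu>1$ and $W(t,\cdot)$ is bounded,
\[
R^{-\mu}(f_R\pm RAv)\to\pm c\abs v^{\mu-1}v\quad\text{in}\ X .
\]
Remark \ref{test} now gives \eqref{pow}.

\textbf{STEP-II:} We show that $C_0(\omega)\subset\cV$. The function $\vartheta=c\phi^{\mu-1}$ is smooth on $\overline\Omega$. All derivatives of $\phi$ vanish on $\partial\Omega$, so $\phi r\in D(A)$ for every $r\in C^\infty(\overline\Omega)$.

Suppose that $r\in C^\infty(\overline\Omega)$ and $\phi r\in\cV$. Since $\phi$ and $\phi\xi_j$ lie in $BY$, we may apply \eqref{pow} to $v=\phi(1+sr+s'\xi_j)$. For small real $s$ and $s'$ this gives
\[
\phi\vartheta\,(1+sr+s'\xi_j)^\mu\in\cV .
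\]
The left-hand side is a smooth $X$-valued function of $(s,s')$ near the origin, and $\cV$ is closed. Applying $\partial_s$ and $\partial_s\partial_{s'}$ at the origin, and using $\mu(\mu-1)\neq0$, we obtain
\[
\phi\vartheta r\in\cV\qquad\text{and}\qquad\phi\vartheta\xi_jr\in\cV .
\]
Starting from $r=1$, induction gives $\phi\mathcal A\subset\cV$, where $\mathcal A$ is the algebra generated, without constants, by $\vartheta,\vartheta\xi_1,\dots,\vartheta\xi_d$. This is a subalgebra of $C_0(\omega)$. It separates the points of $\omega$ and has no common zero there. By the Stone--Weierstrass theorem it is dense in $C_0(\omega)$. Hence $\cV\supset\phi\,C_0(\omega)\supset C_c(\omega)$, and so $\cV\supset C_0(\omega)$.

\textbf{STEP-III:} For every $x\in X$ we have $c\,g(x)\in C_0(\omega)\subset\cV$. Hence $W(t,x)\subset F_\cV(t,x)$, which gives (S1). Lemma \ref{uc} gives (S2), and Theorem \ref{main} applies.

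Finally, let $d\ge2$. The number of representations of an integer as a sum of two positive squares is unbounded, so the eigenvalues of $A$ have unbounded multiplicities. If $B$ has finite rank, some eigenfunction is therefore orthogonal to $BY$. Integration against it defines a nonzero $\ell$ satisfying \eqref{dual} with $V=BY$.
\end{proof}

\begin{remark}
The choice $c=-1$, $g(s)=s^3-s$, $W=\{0\}$ and $\beta=1$ gives the time-fractional Allen--Cahn equation of any order $0<\alpha\le1$. The opposite sign of $c$ is allowed as well. At the other extreme, $c$ and $\phi$ may both be supported in an arbitrarily small ball. The nonlinearity then produces all controls supported in that ball, and the linear part carries their effect to the rest of $\Omega$.

For equations of first order in time, Stone--Weierstrass arguments for saturation appear in \cite{BDP}, and localized finite dimensional forces in \cite{Ne2}. Local saturation is combined with controllability from a subdomain in \cite{NS}, for the Navier--Stokes equations.
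\end{remark}

Our second application has a nonlocal nonlinearity of the kind considered in \cite[Section 6]{KP}. There the nonlinearity is bounded and the control acts on all of $\Omega$. Here the control is localized and, when $\gamma=1$, the nonlinearity may grow at any rate.

\begin{theorem}\label{app2}
Let $X=L^2(\Omega)$ and $Y=L^2(\omega)$, where $\omega\subset\Omega$ is nonempty and open, and let $B$ be extension by zero. Let $\phi_1,\dots,\phi_n\in X$ have linearly independent restrictions to $\omega$. Suppose that
\[
F(t,x)=H\Bigl(t,\int_\Omega\phi_1x\,d\xi,\dots,\int_\Omega\phi_nx\,d\xi\Bigr)
\]
for some $H:(a,b]\times\R^n\multimap X$, and that $F$ satisfies (F1)--(F4). Then the conclusion of Theorem \ref{main} holds.
\end{theorem}
\begin{proof}
Lemma \ref{uc} gives (S2). By linear independence, the map $v\mapsto(\int_\Omega\phi_jv\,d\xi)_{j\le n}$ sends $C_c^\infty(\omega)$ onto $\R^n$. Given $x\in X$, choose $v\in C_c^\infty(\omega)$ with $\int_\Omega\phi_j(x+v)\,d\xi=0$ for all $j$. Both $v$ and $Av$ belong to $BY\subset\cV$. Therefore
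\[
F_\cV(t,x)\supset F(t,x+v)=F(t,0).
\]
By (F4), condition (S1) holds with $m=m_1$, and Theorem \ref{main} applies.
\end{proof}

\end{document}
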